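# Optimal Continual and Sliding Window Release for Private Risk Minimization under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner on an evolving stream should use as much history as remains relevant, but it does not know how much that is. We give cumulative and sliding window algorithms that release a model at every step and are $\epsilon$-differentially private over an infinite horizon. Each release competes with the best window length. For $\lambda$-regularized, $L$-Lipschitz convex losses in dimension $d$, if the last $n$ of $t$ points share a distribution, the excess true risk is, with probability $1-e^{-\eta}$,
$$O\!\left(\frac{L^2}{\lambda}\Big[\frac hn+\frac{(d+h+\ln(1/\epsilon))^2}{\epsilon^2n^2}\Big]\right),\qquad h=\eta+\ln\ln(et/n).$$
The algorithms do not know $n$, need no smoothness, and also handle gradual drift and unregularized losses. When $\epsilon\ge e^{-d-h}$, a lower bound matches this rate up to a universal constant, even for algorithms that release only one model.

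## 1 Introduction

Differential privacy (DP) limits what a computation reveals about any one record (Dwork et al. 2006). A model that is kept up to date on a stream is a long sequence of computations, and all of them must fit within one privacy budget.

Watson, Ghosh, Rozemberczki and Sarkar (2022) asked for models that are accurate on recent data and draw on older data where it helps. They gave cumulative and sliding window algorithms for regularized empirical risk minimization (ERM) with constant privacy loss. Suppose the latest batch of $b$ points is i.i.d., the loss is bounded by $M$, and the optimal true loss is $\mathcal L^*$. Under an upper bound on $\lambda$, their sliding window theorem bounds the empirical loss on that batch, minus $\mathcal L^*$, by
$$\sqrt{\frac{2\eta\mathcal L^*}{b}}+\frac{1.5M\eta+1}{b}+(\eta+\ln d)\frac{12dL^2}{\lambda b\epsilon}\tag{1}$$
with probability $1-e^{-\eta}$. Their cumulative theorem has the same privacy term up to a constant. This term does not decrease when more relevant history is available.

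The useful amount of history is unknown and varies with time. One could maintain a private model for every dyadic window length, but each point would then pay once per length. We show that this cost can be avoided.

**Our contributions.** Section 4 gives a cumulative algorithm whose privacy term is of order $(d/\epsilon n)^2$. Here $n$ is the unknown length of the relevant history, which may be arbitrarily larger than a batch. No logarithmic factor multiplies $d$. Section 5 gives the same guarantee using only the last $W$ points, and derives an improvement of (1) in its own error measure. Section 6 gives the lower bound.

Two observations drive the upper bound. First, the square root of a model's excess empirical risk has small sensitivity and concentrates at a dimension-free rate, even for nonsmooth losses. A model can therefore be tested privately at the accuracy we want it to have. Second, suppose we retrain only after a failed test, using only points that arrived since the previous failure. On stable data the gaps between failures then double, so discarding used points costs only a constant factor.

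## 2 Related Work

Private ERM on a fixed dataset was developed by Chaudhuri, Monteleoni and Sarwate (2011) and Bassily, Smith and Thakurta (2014). Our batch subroutine adapts known tools: the localization of Feldman, Koren and Talwar (2020), used under pure DP by Asi, Levy and Duchi (2021), and weighted averaging as analyzed by Harvey, Liaw and Randhawa (2019).

Continual release was introduced by Dwork et al. (2010) and Chan, Shi and Song (2011). Kasiviswanathan, Nissim and Jin (2017) and Cummings et al. (2018) minimize the empirical risk of the whole history, which may be a poor proxy for the current risk. Han et al. (2022) obtain batch rates up to logarithms for smooth losses on i.i.d. streams under approximate DP.

Without privacy, Mazzetto and Upfal (2023) compete with the best window up to an iterated logarithm, assuming uniform convergence. Huang and Wang (2023) choose windows by testing excess empirical risk. Our rule of keeping a model until newer data rejects it belongs to this family of methods, which goes back to Lepski (1991).

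The closest private work on changing distributions is by Asi, Raman and Saha (2025). They use sparse vector restarts to bound dynamic regret for finitely many experts under a bounded number of shifts. We also restart by the sparse vector technique, but bound the risk of each individual release for convex losses and general drift. The hierarchy of base models with geometrically decreasing budgets comes from Watson et al. (2022).

Our lower bound uses standard packing and coupling arguments (Hardt and Talwar 2010; Barber and Duchi 2014). Lowy (2026) proves a related high-probability bound for a single i.i.d. batch.

## 3 Preliminaries

**Risk minimization.** Let $\mathcal W\subseteq\mathbb R^d$ be nonempty, closed and convex. The loss $f(w,z)$ is continuous and convex in $w$ and measurable in $z$. We assume that $f(\cdot,z)-f(\cdot,z')$ is $2L$-Lipschitz for all $z,z'$. This covers any convex $L$-Lipschitz loss plus a public convex regularizer.

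Fix a public point $z_0$ and a minimizer $w^\circ$ of $f(\cdot,z_0)$. We may subtract $f(w^\circ,z)$ from the loss, so all expectations below exist. For a distribution $P$, put
$$F_P(w)=\mathbb E_Pf(w,z),\qquad G_P(w)=F_P(w)-\min F_P.$$

**Definition 1 (Error).** We treat two cases.

- In the *strongly convex case*, each $f(\cdot,z)$ is $\lambda$-strongly convex, and $\operatorname{err}_P(w)=\sqrt{\lambda G_P(w)/2}\,/L$.
- In the *convex case*, $\mathcal W$ has diameter at most $R$, and $\operatorname{err}_P(w)=G_P(w)/(LR)$.

For a set $I$ of points, $F_I$, $G_I$ and $\operatorname{err}_I$ refer to its empirical distribution.

**Definition 2 (Drift).** $\operatorname{dist}(P,Q)$ is the Lipschitz constant of $F_P-F_Q$, divided by $L$. It is at most twice the total variation distance, and hence at most $2$.

**Definition 3 (Differential privacy).** An algorithm is $\epsilon$-DP if replacing one point of any stream changes the probability of any event about its entire output sequence by a factor of at most $e^\epsilon$.

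Throughout, $0<\epsilon\le1$, $\eta\ge2$ and $d_\epsilon=d+\ln(1/\epsilon)$. The letter $C$ denotes universal constants. We write
$$\rho(m,h,\epsilon)=\sqrt{\frac hm}+\frac{d+h}{\epsilon m}.$$

### 3.1 Problem description

At time $t$ the algorithm receives $z_t$ and releases $\hat w_t$. The stream is *$(n,\Delta)$-stable at time $t$ with target $Q$* if its last $n$ points are independent, with laws $P_s$ satisfying $\operatorname{dist}(P_s,Q)\le\Delta$. The earlier points are fixed and arbitrary.

We want $\operatorname{err}_Q(\hat w_t)$ to be small without knowing $n$, $\Delta$ or $Q$. An i.i.d. last batch is the case $n=b$, $\Delta=0$. Privacy must hold on all streams.

### 3.2 Basic tools

**Lemma 1.** For all $w$, $|\operatorname{err}_P(w)-\operatorname{err}_Q(w)|\le\operatorname{dist}(P,Q)$. In particular, $\operatorname{err}_I(w)$ has sensitivity at most $2/|I|$.

In the next two lemmas, $h\ge1$, and $I$ consists of $m$ independent points whose laws are within distance $\Delta$ of $Q$.

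**Lemma 2.** For fixed $w$, with probability at least $1-2e^{-h}$,
$$|\operatorname{err}_I(w)-\operatorname{err}_Q(w)|\le\Delta+4\sqrt{h/m}.$$

**Lemma 3.** There is an $\epsilon$-DP algorithm $\mathrm{Learn}(I,h,\epsilon)$ whose output $w$ satisfies $\operatorname{err}_Q(w)\le C(\Delta+\rho(m,h,\epsilon))$ with probability at least $1-4e^{-h}$.

All proofs are in the appendix.

## 4 Continual cumulative updates

We first describe a procedure with a memory parameter $W\ge8$, and then let $W$ grow. Pad the stream with $z_s=z_0$ for $s\le0$.

A *block of level $k$* is a time interval $((i-1)2^k,i2^k]$. For such a block $I$, let $I^+$ be the last block of level $k+1$ that ends before the first point of $I$. The *chain* $I,I^+,I^{++},\dots$ consists of disjoint blocks. Passing from level $k$ to $k+1$ moves the left endpoint back by at most $3\cdot2^k$. So if $I$ ends at $\tau$,
$$\text{the level-}k\text{ block of its chain lies in }(\tau-3\cdot2^k,\tau].\tag{2}$$

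Let $K=\lfloor\log_2W\rfloor-3$, and for $0\le k\le K$ put
$$g_k=\eta+c_1+2\ln(K-k+1),\qquad \phi_k=\sqrt{\frac{g_k}{2^k}}+\frac{d_\epsilon+g_k}{\epsilon2^k},\qquad r_k=C_1\phi_k.$$
The universal constants $c_1,C_1$ are chosen in Appendix A.6. Since $g_{k+1}\le g_k\le2g_{k+1}$,
$$\sqrt2\le r_k/r_{k+1}\le4.\tag{3}$$
Let $k_0$ be the least $k\le K$ with $2^{k/2}\ge(d+g_k)/\epsilon$, or $K$ if there is none. Put
$$N=2^{k_0},\qquad h_k=g_k+2(k_0-k)_+,\qquad \epsilon_k=\frac{\epsilon}{16}\,2^{-(k-k_0)_+/2}.$$

Above level $k_0$, sampling error dominates, so decreasing budgets are affordable. Below it, every level needs a constant share of $\epsilon$. Those levels share one monitor, which trains on each point at most once.

**Algorithm 1: $\mathrm{Update}(I,u)$, for a block $I$ of level $k$**

1. Compute the score $\operatorname{err}_I(u)+\mathrm{Lap}(2/(\epsilon_k2^k))$.
2. If it is at most $6r_k$, return $u$. Otherwise return $\mathrm{Learn}(I,h_k,\epsilon_k)$.

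**Algorithm 2: Monitored release with memory $W$**

*Base models.* When a block $I$ of level $k\in[k_0,K]$ ends, set $w_I=\mathrm{Update}(I,w_{I^+})$. At level $K$, use $w^\circ$ in place of $w_{I^+}$.

*Runs.* For each $j\ge-1$, run $j$ covers the times $(jN,(j+2)N]$ and has its own randomness.

1. Set $\sigma=jN$ and $v=w_I$, where $I$ is the level-$k_0$ block ending at $jN$. Draw $\zeta_\sigma\sim\mathrm{Lap}(64/\epsilon)$.
2. At time $s$, test each block $I\subseteq(\sigma,s]$ that ends at $s$ and has level $k<k_0$. Its score is $\operatorname{err}_I(v)+(\nu_I-\zeta_\sigma)/2^k$, with $\nu_I\sim\mathrm{Lap}(128/\epsilon)$. Raise an *alarm* at the first score that is at least $450r_k$.
3. On an alarm, take the blocks of the chain of $\{s\}$ that lie in $(\sigma,s]$ and have level below $k_0$. Set $v=w^\circ$ and apply $v\leftarrow\mathrm{Update}(I,v)$ to them, from oldest to newest. Then set $\sigma=s$ and draw a fresh $\zeta_\sigma$.

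*Release.* At time $t\in((j+1)N,(j+2)N]$, take the current model $v$ of run $j$. Release it if $\operatorname{err}_{\{z_0\}}(v)\le4$, and release $w^\circ$ otherwise.

The last check uses no private data. By Lemma 1 it never increases $\operatorname{err}_Q$, and it ensures $\operatorname{err}_Q(\hat w_t)\le6$ for every $Q$. Each point lies in $O(\log W)$ blocks, and each block needs $O(1)$ convex minimizations and passes of proximal steps.

**Algorithm 3: Cumulative release.** For $t\le16$, release $w^\circ$. For $t\in(2^{j-1},2^j]$ with $j\ge5$, release the output of an independent copy of Algorithm 2 with $W=2^{j-2}$ and budget $\epsilon/2$.

**Privacy and Utility Guarantees**

**Theorem 1.** Algorithm 3 is $\epsilon$-DP over an infinite horizon.

**Theorem 2.** Suppose the stream is $(n,\Delta)$-stable at time $t\ge n$ with target $Q$. Let $h=\eta+\ln\ln(et/n)$. With probability at least $1-e^{-\eta}$, Algorithm 3 satisfies
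$$\operatorname{err}_Q(\hat w_t)\le C\Phi,\qquad \Phi=\min\Big\{1,\ \Delta+\sqrt{\frac hn}+\frac{d_\epsilon+h}{\epsilon n}\Big\}.\tag{4}$$
Thus the excess true risk is $O(L^2\Phi^2/\lambda)$ in the strongly convex case and $O(LR\Phi)$ in the convex case.

For independent $z_s\sim P_s$, we may take $Q=P_t$ and choose $n$ to minimize (4).

**Example 1.** Suppose $\operatorname{dist}(P_s,P_t)\le\gamma(t-s)$ for an unknown $\gamma$, and let $h=\eta+\ln\ln(et)$. Take
$$n=\Big\lceil\max\big\{(h/\gamma^2)^{1/3},\ \sqrt{(d_\epsilon+h)/(\gamma\epsilon)}\big\}\Big\rceil.$$
Whenever $t\ge n$, the excess risk in the strongly convex case is
$$O\Big(\frac{L^2}{\lambda}\Big[(\gamma h)^{2/3}+\frac{\gamma(d_\epsilon+h)}{\epsilon}\Big]\Big).$$

## 5 Sliding window model release

Some applications require old points to stop influencing the model altogether. For these we use Algorithm 2 with $W$ fixed.

**Privacy and Utility Guarantees**

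**Theorem 3.** Algorithm 2 is $\epsilon$-DP over an infinite horizon. Each release is a function of the last $W$ points and the algorithm's randomness.

**Theorem 4.** Suppose the stream is $(n,\Delta)$-stable at time $t$ with target $Q$, where $n\le\min\{t,W\}$. With probability at least $1-e^{-\eta}$, Algorithm 2 satisfies (4) with $h=\eta+\ln\ln(eW/n)$.

This bound does not depend on $t$. We next express it in the error measure of (1).

**Corollary 1.** Let $f=\ell+\lambda\|w-w_g\|^2$ for a fixed $w_g$, where $\ell$ is convex, $L$-Lipschitz and takes values in $[0,M]$. In Theorem 4, let the last $n\ge b$ points be i.i.d. from $Q$. Let $w^*$ minimize $\mathbb E_Q\ell$, with value $\mathcal L^*$. Assume $\lambda\|w^*-w_g\|^2\le1/b$, as Watson et al. do. With probability at least $1-4e^{-\eta}$, the average of $\ell(\hat w_t,\cdot)$ on the last $b$ points exceeds $\mathcal L^*$ by at most
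$$\sqrt{\frac{2M\eta\mathcal L^*}{b}}+\frac{M\eta+1}{b}+\frac{CL^2}{\lambda}\Big[\Phi^2+\Phi\sqrt{\frac{d+\eta}{b}}+\frac\eta b\Big].$$

To compare, suppose $\ln(1/\epsilon)\le d+\eta$ and $x=(d+\eta)/(\epsilon b)\le1$. The last term of (1) is at least $xL^2/\lambda$. With no usable history ($n=W=b$), our bracket is already $O(x^{3/2}+\sqrt{\eta(d+\eta)}/b)$. As $n=W$ grows, it tends to $\eta/b$, which involves neither $d$ nor $\epsilon$.

**Gaussian noise.** With Gaussian noise in Learn, both algorithms satisfy $\epsilon^2/2$-zero-concentrated DP (zCDP). Theorems 2 and 4 then hold with $\sqrt d$ in place of $d$. See Appendix B.

## 6 Lower bounds

The next theorem applies even to an algorithm that sees $z_1,\dots,z_t$ at once and spends its whole budget on one model.

**Theorem 5.** There is a universal $c>0$ with the following property. In either case of Definition 1, and for all $d$, $L$ and $\lambda$ or $R$, there are a loss and a distribution $P_0$ for which the statement below holds.

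Let $1\le n\le W\le t$. Put $h=\eta+\ln\ln(eW/n)$ in the strongly convex case and $h=\eta$ in the convex case. Let $0<a\le\min\{1,1/\rho(n,h,\epsilon)\}$. For every $\epsilon$-DP algorithm there are $m\in[n,W]$ and $Q$ with $\operatorname{dist}(P_0,Q)\le a\rho(n,h,\epsilon)$ such that, on $t-m$ independent draws from $P_0$ followed by $m$ from $Q$,
$$\Pr\big[\operatorname{err}_Q(\hat w_t)>ca\,\rho(m,h,\epsilon)\big]>e^{-\eta}.$$

In the strongly convex case with $\ln(1/\epsilon)\le d+h$, Theorem 4 gives error $C\rho(m,h,\epsilon)$ for every $m\in[n,W]$. So does Theorem 2 when $W=t$. Every term, including the iterated logarithm, is therefore necessary for a guarantee over that range of windows. In this sense, releasing at every step costs only a constant factor more than releasing once.

The drift term is also necessary. Fix drift bounds $0=\Delta(1)\le\dots\le\Delta(t)$, one for each window length, and let
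$$\phi=\min\Big\{1,\ \min_n\big[\Delta(n)+\rho(n,\eta,\epsilon)\big]\Big\}.$$
The largest $n$ with $\Delta(n)\le\phi/2$ has $\rho(n,\eta,\epsilon)\ge\phi/2$. Apply Theorem 5 with $W=n$ and $a\rho(n,\eta,\epsilon)=\phi/2$. The resulting stream obeys all the drift bounds and forces error $c\phi/2$.

## 7 Conclusion

Private models can be released at every step of an unbounded stream while adapting to an unknown amount of relevant history. For regularized losses, and unless $\epsilon$ is exponentially small in $d+h$, their error is optimal up to a constant.

**Limitations.** We do not know whether the additive $\ln(1/\epsilon)$ is necessary. In the convex case, our lower bound omits the iterated logarithm. Utility requires independence within the relevant window. The algorithms assume exact convex minimization, and their constants are not tuned for practice.

## Appendix A: Proofs

### A.1 Relevant results

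**(F1) Output perturbation** (Chaudhuri et al. 2011). If a statistic in $\mathbb R^d$ has Euclidean sensitivity $s$, adding noise with density proportional to $e^{-\epsilon\|x\|/s}$ is $\epsilon$-DP. The noise norm is Gamma distributed with shape $d$ and scale $s/\epsilon$. By Chernoff's bound, it exceeds $2s(d+h)/\epsilon$ with probability at most $e^{-h}$.

**(F2) Sparse vector** (Dwork and Roth 2014, Theorem 3.23). Take queries of sensitivity $s$, each with independent $\mathrm{Lap}(4s/\epsilon)$ noise, and a threshold with $\mathrm{Lap}(2s/\epsilon)$ noise. Reporting the first query that reaches the threshold is $\epsilon$-DP.

**(F3) Bounded differences** (Efron–Stein and McDiarmid). Let $X$ be a function of $m$ independent variables with sensitivity $2/m$. Then $\operatorname{Var}X\le1/m$, and $|X-\mathbb EX|\le\sqrt{2h/m}$ with probability at least $1-2e^{-h}$.

**(F4) Stability of minimizers.** If two $a$-strongly convex functions on a convex set differ by a $b$-Lipschitz function, their minimizers are at distance $r\le b/a$. Indeed, adding the two quadratic growth inequalities gives $ar^2\le br$.

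### A.2 Proof of Lemma 1

Let $\delta=\operatorname{dist}(P,Q)$, and let $w_P$ minimize $F_P$. By symmetry we may assume $G_P(w)>G_Q(w)$. Since $G_Q(w)\ge F_Q(w)-F_Q(w_P)$,
$$G_P(w)-G_Q(w)\le L\delta\|w-w_P\|.$$
In the convex case the right side is at most $L\delta R$. In the strongly convex case, $\|w-w_P\|\le\sqrt{2G_P(w)/\lambda}$. Dividing by $\sqrt{G_P(w)}+\sqrt{G_Q(w)}$ then gives $\sqrt{G_P(w)}-\sqrt{G_Q(w)}\le L\delta\sqrt{2/\lambda}$, as required.

Neighboring empirical distributions are at distance at most $2/|I|$, which gives the sensitivity. ∎

### A.3 Proof of Lemma 2

Let $\bar P$ be the average of the laws. Then
$$\mathbb EG_I(w)=G_{\bar P}(w)+\beta,\qquad \beta=\min F_{\bar P}-\mathbb E\min F_I\ge0.$$

*Strongly convex case.* Let $u$ minimize $F_I$. Let $u^i$ be the minimizer after $z_i$ is replaced by an independent copy $z_i'$, and put $q_i=f(\cdot,z_i')-f(\cdot,z_i)$. Exchanging $z_i$ with $z_i'$ and using (F4),
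$$\mathbb Eq_i(u)=\tfrac12\mathbb E[q_i(u)-q_i(u^i)]\le\frac{2L^2}{\lambda m}.$$
Averaging over $i$ gives $\beta\le\mathbb E[F_{\bar P}(u)-F_I(u)]\le2L^2/(\lambda m)$.

Put $X=\operatorname{err}_I(w)$. We have shown that $0\le\mathbb EX^2-\operatorname{err}_{\bar P}(w)^2\le1/m$. Lemma 1 and (F3) give $\operatorname{Var}X\le1/m$. Hence $|(\mathbb EX)^2-\operatorname{err}_{\bar P}(w)^2|\le1/m$, and so $|\mathbb EX-\operatorname{err}_{\bar P}(w)|\le1/\sqrt m$.

*Convex case.* Apply the bound on $\beta$ to $f+\frac\mu2\|w-w^\circ\|^2$ with $\mu=2L/(R\sqrt m)$. For the original loss this gives $\beta\le\mu R^2/2+2L^2/(\mu m)=2LR/\sqrt m$. So $|\mathbb EX-\operatorname{err}_{\bar P}(w)|\le2/\sqrt m$.

In both cases, conclude using the tail bound in (F3), Lemma 1 and $\operatorname{dist}(\bar P,Q)\le\Delta$. ∎

### A.4 Proof of Lemma 3

**A proximal pass.** Take a closed convex set $\mathcal K\subseteq\mathcal W$, a starting point $w_0$, weights $\alpha_i>0$ and a number $a_0\ge0$. Let $a_i=a_{i-1}+\mu\alpha_i>0$, where $\mu=0$, or optionally $\mu=\lambda$ in the strongly convex case. Compute
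$$w_i=\arg\min_{w\in\mathcal K}\Big\{\alpha_if(w,z_i)+\frac{a_{i-1}}2\|w-w_{i-1}\|^2\Big\},$$
and return the $\alpha$-weighted average of the $w_i$.

The $i$th objective is $a_i$-strongly convex. By (F4), replacing $z_j$ moves $w_j$ by at most $2L\alpha_j/a_j$, and each later step multiplies the displacement by at most $a_{i-1}/a_i$. Therefore
$$\|w_i-w_i'\|\le2L\alpha_j/a_i\qquad(i\ge j).\tag{5}$$

Fix $u\in\mathcal K$. Strong convexity also gives
$$\alpha_i\big(f(w_i,z_i)-f(u,z_i)\big)\le\frac{a_{i-1}}2\|u-w_{i-1}\|^2-\frac{a_i}2\|u-w_i\|^2.$$
Let $y_i$ be the result of step $i$ with $z_0$ in place of $z_i$. It is determined by the past, and $\|y_i-w_i\|\le2L\alpha_i/a_i$. Put
$$\xi_i=f(\cdot,z_i)-F_Q,\qquad X_i=\xi_i(u)-\xi_i(y_i),\qquad s_i=\|y_i-u\|.$$
Since $\xi_i$ is $2L$-Lipschitz,
$$F_Q(w_i)-F_Q(u)\le f(w_i,z_i)-f(u,z_i)+X_i+4L^2\alpha_i/a_i.$$
Given the past, $X_i$ has mean at most $L\Delta s_i$ and lies in an interval of length $2Ls_i$. Apply Hoeffding's lemma at each step, and Markov's inequality to the resulting exponential supermartingale. For fixed $\theta>0$, with probability at least $1-e^{-h}$,
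$$\sum_i\alpha_i\big(F_Q(w_i)-F_Q(u)\big)\le\frac{a_0}2\|u-w_0\|^2+\frac h\theta+\sum_i\Big(\frac{4L^2\alpha_i^2}{a_i}+L\Delta\alpha_is_i+\frac{\theta L^2}2\alpha_i^2s_i^2\Big).\tag{6}$$

**Localization.** We are given $m$ points, a center $x_0\in\mathcal W$ and a radius $R_1$. Write $\rho=\rho(m,h,\epsilon)$ and $J=\lfloor\log_2m\rfloor$. Let $R_j=8^{1-j}R_1$, and let $\mathcal K_j$ be the set of points of $\mathcal W$ within $R_j$ of $x_{j-1}$.

Phase $j=1,\dots,J$ uses $m_j=\lfloor m/2^j\rfloor$ fresh points. With $\rho_j=\rho(m_j,h+j,\epsilon)$, it runs a pass on $\mathcal K_j$ from $x_{j-1}$, using
$$\alpha_i=1,\qquad \mu=0,\qquad a_0=32Lm_j\rho_j/R_j.$$
By (5), the average $\bar x_j$ has sensitivity $2L/a_0$. Perturb it by (F1) and project onto $\mathcal W$ to obtain $x_j$. After the last phase, output a minimizer $\hat w$ of $f(\cdot,z_0)$ on $\mathcal K_{J+1}$. The phases use disjoint points and interact only through the $x_j$, so this procedure is $\epsilon$-DP.

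Fix a comparator $\bar x_0\in\mathcal K_1$. If $\bar x_{j-1}\in\mathcal K_j$, condition on the earlier phases and apply (6) with $u=\bar x_{j-1}$ and confidence $h+j$. Take $\theta=\sqrt{(h+j)/m_j}/(LR_j)$. Using $s_i\le2R_j$ and $m_j\rho_j^2\ge1$, we obtain
$$F_Q(\bar x_j)-F_Q(\bar x_{j-1})\le LR_j(20\rho_j+2\Delta).$$
By (F1), the noise has norm at most $R_j/8$ except with probability $e^{-h-j}$. In that case $\bar x_j\in\mathcal K_{j+1}$, and the argument continues.

Since $F_Q-f(\cdot,z_0)$ is $2L$-Lipschitz, $F_Q(\hat w)-F_Q(\bar x_J)\le4LR_{J+1}\le4LR_1\rho$. Also $\rho_j\le2^{j+1}(j+1)\rho$. Summing over the phases, with probability at least $1-2e^{-h}$,
$$F_Q(\hat w)-F_Q(\bar x_0)\le CLR_1(\rho+\Delta).\tag{7}$$
Taking $x_0=w^\circ$, $R_1=R$ and $\bar x_0$ a minimizer of $F_Q$ proves the convex case.

**Strongly convex case.** If $m=1$, return $w^\circ$, whose error is at most $2$. Otherwise run a pass on the first $m'=\lceil m/2\rceil$ points, with $\mathcal K=\mathcal W$, $\alpha_i=i$, $a_0=0$ and $\mu=\lambda$. Then $a_i=\lambda i(i+1)/2$. Put $A=m'(m'+1)/2$. By (5), the average $\bar w$ has sensitivity at most
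$$\max_j\frac{4L}{\lambda A}\sum_{i=j}^{m'}\frac j{i+1}\le\frac{8L}{\lambda m'}.$$

Apply (6) with $u=\arg\min F_Q$ and $\theta=\lambda/(8L^2m')$. Its $i$th summand on the right is at most
$$\frac{8L^2}{\lambda}+\frac{4\alpha_iL^2\Delta^2}{\lambda}+\frac{\lambda\alpha_is_i^2}{8}.$$
Moreover $s_i^2\le4G_Q(w_i)/\lambda+32L^2/(\lambda(i+1))^2$, so the last term is at most $\alpha_iG_Q(w_i)/2+L^2/\lambda$. Rearranging and using convexity,
$$G_Q(\bar w)\le\frac{L^2}{\lambda}\Big(\frac{68h}{m'}+8\Delta^2\Big).$$

Perturb $\bar w$ by (F1) and project to obtain $x_0$. Localize on the remaining points with $R_1=16L(d+h)/(\lambda\epsilon m')$, which is at most $32L\rho/\lambda$. The two stages use disjoint points, so the whole algorithm is $\epsilon$-DP.

Except with probability $e^{-h}$, we have $\bar w\in\mathcal K_1$. Then (7) with $\bar x_0=\bar w$ gives $G_Q(\hat w)\le CL^2(\rho+\Delta)^2/\lambda$. The total failure probability is at most $4e^{-h}$. ∎

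### A.5 Proof of Theorem 3

It suffices to treat finite horizons, since the DP inequality extends to the infinite sequence by a monotone class argument. We prove privacy even if all base models, alarm times and run models are published.

By Lemmas 1 and 3, an Update at level $k$ is $2\epsilon_k$-DP given its input model. A point lies in one block per level. So the base models cost at most
$$\sum_{k\ge k_0}2\epsilon_k\le\frac{\epsilon}{8(1-2^{-1/2})}<\frac\epsilon2.$$

Condition on the base models and consider one run. Its alarms divide it into segments, and the law of its transcript is a product of conditional laws, one per segment. Given a segment's start $\sigma$ and its model, the probability that it ends at $\tau$ and produces a model in a given set depends only on the points in $(\sigma,\tau]$. The same holds for a final segment with no alarm. Thus, for any fixed sequence of alarm times, replacing one point alters at most one factor.

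In that factor, the tests are an instance of (F2) with queries $2^k(\operatorname{err}_I(v)-450r_k)$ of sensitivity $2$. They cost $\epsilon/16$. The retraining uses disjoint blocks and costs $2\epsilon/16$. A point lies in two runs, so the total is less than $\epsilon/2+6\epsilon/16<\epsilon$.

Finally, the run used at time $t$ starts no earlier than $t-2N$. By (2), its base model reads at most $3\cdot2^K$ steps further back, and $2N+3\cdot2^K\le W$. ∎

### A.6 Proof of Theorem 4

**Step 1: the schedule.** We claim that
$$\rho(2^k,h_k,\epsilon_k)\le C\phi_k\ \text{ for all }k,\qquad \frac{g_{k_0}+k_0}{\epsilon2^k}\le C\phi_k\ \text{ for }k<k_0.\tag{8}$$
The case $k=k_0$ is immediate. If $k>k_0$, then $d+g_k\le\epsilon2^{k_0/2}$, so $(d+g_k)/(\epsilon_k2^k)\le16\cdot2^{-k/2}$.

If $k<k_0$, minimality of $k_0$ gives $2^{k_0/2}\le\sqrt2(d+g_k)/\epsilon$. Hence $k_0\le4(d_\epsilon+g_k)$, and
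$$\sqrt{\frac{2(k_0-k)}{2^k}}\le\frac{2^{k_0/2}}{2^k}\le\frac{\sqrt2(d+g_k)}{\epsilon2^k}.$$
These two estimates give (8).

**Step 2: the reference level.** Every release has error at most $6$, so we may assume $n\ge8$ and $\Delta\le2\le\phi_0$. Let $\kappa\le K$ be the largest level with $8\cdot2^\kappa\le n$ and $\phi_\kappa\ge\Delta$.

Either $2^\kappa>n/16$, or $\kappa<K$ and $\phi_{\kappa+1}<\Delta$. In the first case $K-\kappa+1\le\log_2(4W/n)$, so $g_\kappa\le Ch$. In the second, $\phi_\kappa\le4\Delta$. It therefore suffices to prove error $O(r_\kappa)$. This is trivial for $\kappa=0$, so assume $\kappa\ge1$.

**Step 3: a good event.** Consider the run used at time $t$ and the chain that produces its base model. Draw all randomness in advance, indexed by block or by $\sigma$. In this way Learn has an output on every block, whether or not it is called there.

Call a block *relevant* if it lies in $(t-8\cdot2^\kappa,t]$, has level at most $\kappa+1$, and either belongs to this base chain or is a block of the run with level below $k_0$. Relevant blocks of level $k$ satisfy $\Delta\le4\phi_k$.

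We list the models that can be scored on a relevant block $I$.

- For a base block, there is only its input model.
- For a run block of level $k$, there are at most $k_0-k+1$. They are the model held just before $I$ begins, $w^\circ$, and the Learn outputs on the higher run blocks in the chain of $I$.

Each is determined by the algorithm's randomness and the points before $I$. So Lemma 2 applies to it conditionally.

For every relevant block, require the conclusions of Lemma 2 for these models and of Lemma 3, with confidence $h_k$. Require also that each Laplace variable of the block has absolute value at most $h_k$ times its scale. Finally, require $|\zeta_\sigma|\le64(g_{k_0}+k_0)/\epsilon$ for all $2N+1$ possible values of $\sigma$.

The run contains $2^{i+1}$ blocks of level $k_0-i$. The probability that any requirement fails is thus at most
$$C\sum_{k\le K}e^{-g_k}+C\sum_{i\ge1}(i+1)2^ie^{-g_{k_0}-2i}+3e^{-g_{k_0}}\le Ce^{-\eta-c_1}.$$
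Choose $c_1$ so that this is at most $e^{-\eta}$. By (8), we can then choose $C_1$ so that the requirements imply:

> (G) On each relevant block of level $k$, every computed score is within $r_k$ of $\operatorname{err}_Q$ of the scored model, and the Learn output has $\operatorname{err}_Q\le r_k$.

Assume (G) from now on.

**Step 4: chains.** Suppose Updates are applied down a chain whose blocks from level $k$ downward are relevant. Whatever model enters level $k$, the model leaving it has error at most $7r_k$, because it either passed the test or was newly learned. At each lower level $k'$, its score is at most
$$7r_k+r_{k'}\le(7/\sqrt2+1)r_{k'}<6r_{k'},$$
by (3). It is therefore kept, and the final model has error at most $7r_k$.

**Step 5: the case $\kappa\ge k_0$.** By (2), the base chain is relevant from level $\kappa$ downward. So the run starts with error at most $7r_\kappa$. Every block tested up to time $t$ is relevant, and on a block of level $k$ this model scores at most $8r_k$. No alarm occurs, and the error remains at most $7r_\kappa$.

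**Step 6: the case $\kappa<k_0$.** Put $\tau_0=t-2^{\kappa+1}$. Since $2^{\kappa+1}\le N$, the interval $(\tau_0,t]$ lies within the run. All run blocks inside it are relevant. Let $\tau_1<\dots<\tau_p$ be its alarm times, and put
$$n_i=\tau_i-\tau_{i-1},\qquad k(i)=\max\{0,\lfloor\log_2n_i\rfloor-2\}.$$

By (2), the chain of $\{\tau_i\}$ up to level $k(i)<k_0$ lies in $(\tau_{i-1},\tau_i]$. These blocks are therefore used in the retraining. By Step 4, the new model has error at most $7r_{k(i)}$. This includes $i=1$, where older blocks of the chain may contain arbitrary data.

On a subsequent block of level $k\le k(i)+3$, this model scores at most $(7\cdot64+1)r_k<450r_k$. The next alarm thus needs a block of level at least $k(i)+4$, whose length exceeds $2n_i$. Hence $n_{i+1}>2n_i$, and $\tau_p-\tau_0\le2n_p$ when $p\ge1$. There are now two possibilities.

- If $\tau_p-\tau_0\ge2^\kappa$, then $n_p\ge2^{\kappa-1}$ and $k(p)\ge\kappa-3$. The current model has error at most $448r_\kappa$.
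- Otherwise, including when $p=0$, the interval $(\tau_p,t]$ is longer than $2^\kappa$. It contains a block of level $\kappa-1$ on which the current model raised no alarm. So its error is at most $451r_{\kappa-1}\le1804r_\kappa$. ∎

### A.7 Proof of Theorems 1 and 2

By Theorem 3, the outputs used from copy $j$ depend only on points in $(2^{j-2},2^j]$. Each point lies in at most two such intervals, which proves Theorem 1.

For $t\le16$, Theorem 2 follows from $\operatorname{err}_Q(w^\circ)\le2$. Otherwise the copy in use has $t/4\le W\le t$. Apply Theorem 4 with $n'=\min\{n,W\}$, and note that $n'\ge n/4$ and $W/n'\le t/n$. ∎

### A.8 Proof of Corollary 1

Let $B$ be the last $b$ points, let $u$ minimize $F_Q$, and put $H=F_B-F_Q$. Then
$$G_B(\hat w_t)=G_Q(\hat w_t)+\big[H(\hat w_t)-H(u)\big]+G_B(u).$$
Theorem 4 gives $G_Q(\hat w_t)\le CL^2\Phi^2/\lambda$, and hence $\|\hat w_t-u\|\le CL\Phi/\lambda$. Lemma 2 gives $G_B(u)\le CL^2\eta/(\lambda b)$.

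For the middle term we use Dudley's tail bound (Vershynin 2018, Theorem 8.1.6). On a subset of a radius-$r$ ball in $\mathbb R^d$, a process whose increments have sub-Gaussian norm at most $s\|w-w'\|$ has oscillation at most $Csr\sqrt{d+\eta}$, with probability $1-e^{-\eta}$. By Hoeffding's inequality, $H$ qualifies with $s=CL/\sqrt b$. Taking the fixed ball of radius $CL\Phi/\lambda$ around $u$ bounds the middle term by $C(L^2/\lambda)\Phi\sqrt{(d+\eta)/b}$.

Write $\hat{\mathcal L}$ for the average of $\ell$ on $B$. The regularizer is nonnegative and is at most $1/b$ at $w^*$, so
$$\hat{\mathcal L}(\hat w_t)\le\hat{\mathcal L}(w^*)+1/b+G_B(\hat w_t).$$
Bernstein's inequality gives $\hat{\mathcal L}(w^*)\le\mathcal L^*+\sqrt{2M\eta\mathcal L^*/b}+M\eta/b$. Each of the four events fails with probability at most $e^{-\eta}$. ∎

### A.9 Proof of Theorem 5

**The instance.** Points lie in the unit ball. In the strongly convex case, take $f=-L\langle w,z\rangle+\frac\lambda2\|w\|^2$ on $\mathbb R^d$. In the convex case, take $f=-L\langle w,z\rangle$ on the ball of radius $R/2$.

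Fix a unit vector $v_0$, and let $P_0$ be uniform on $\pm v_0$. For a unit vector $v$, put $Q_{p,v}=(1-p)P_0+p\delta_v$. This law has mean $pv$ and is at distance $p$ from $P_0$. In the two cases respectively,
$$\operatorname{err}_{Q_{p,v}}(w)=\tfrac12\|\lambda w/L-pv\|,\qquad \operatorname{err}_{Q_{p,v}}(w)\ge\tfrac p4\|2w/R-v\|^2.$$
Let $E(p,v)$ be the set of models with error below $p/64$. Then $E(p,v)$ and $E(p,v')$ are disjoint when $\|v-v'\|\ge1/2$. In the strongly convex case, $E(p,v)$ and $E(p',v)$ are also disjoint when $p'\le p/2$.

Write $\rho(m)=\rho(m,h,\epsilon)$ and $p_m=128ca\rho(m)$. For small $c$ and $m\ge n$, we have $p_m\le\min\{1/2,a\rho(n)\}$. Let $\pi_{m,v}$ be the output law when the last $m$ points come from $Q_{p_m,v}$ and the others from $P_0$. Let $\pi_0$ be the output law when all come from $P_0$.

Suppose the theorem fails. Then $\pi_{m,v}(E(p_m,v))\ge1-e^{-\eta}$ for all $v$ and all $m\in[n,W]$.

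**Two bounds on divergence.** If $\pi(E)\ge1-e^{-2}$ and $\pi'(E)\le e^{-x}$ with $x\ge2$, then
$$\mathrm{KL}(\pi\|\pi')\ge(1-e^{-2})x-\ln2\ge x/2.\tag{9}$$
Next let $\pi'$ be $\pi_0$ or $\pi_{m,-v}$. The input streams of $\pi_{m,v}$ and $\pi'$ can be coupled at expected Hamming distance at most $mp_m$. Group privacy and joint convexity of KL give $\mathrm{KL}(\pi_{m,v}\|\pi')\le\epsilon mp_m$. When $v=v_0$, the inputs are biased coins with $\chi^2$ divergence at most $6p_m^2$. So
$$\mathrm{KL}(\pi_{m,v_0}\|\pi')\le6\min\{mp_m^2,\ \epsilon mp_m\}.\tag{10}$$

Put $\psi(m)=\sqrt{h/m}+h/(\epsilon m)$.

**Case 1: $d/(\epsilon n)>2\psi(n)$.** Here $d\ge5$ and $\epsilon np_n\le192cd$. A maximal $1/2$-separated subset of the unit sphere has at least $2^{d-1}$ elements, because its projection is a $1/2$-cover of the unit ball of $\mathbb R^{d-1}$. Some $v$ in it has $\pi_0(E(p_n,v))\le2^{1-d}$. By (9), $(d-1)\ln2\le384cd$, which is false for small $c$.

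**Case 2: $d/(\epsilon n)\le2\psi(n)$.** Since $m\psi(m)$ increases, $\rho(m)\le3\psi(m)$ for all $m\ge n$. Hence $p_m\le768c\max\{\sqrt{h/m},h/(\epsilon m)\}$. For small $c$, the right side of (10) is therefore at most $Cch$.

Disjointness gives $\pi_{n,-v_0}(E(p_n,v_0))\le e^{-\eta}$. So (9) yields $\eta\le Cch$. In the convex case, this is a contradiction for small $c$.

In the strongly convex case, consider $m=4^jn$ for $0\le j<J=1+\lfloor\log_4(W/n)\rfloor$. Since $p_{4m}\le p_m/2$, the $J$ sets $E(p_m,v_0)$ are disjoint. One of them has $\pi_0$-probability at most $1/J$. By (9) and (10), $\ln J\le2+Cch$. Therefore
$$h\le\eta+1+\ln J\le\tfrac52\eta+Cch\le C'ch$$
for a universal $C'$. This is again false for small $c$. ∎

## Appendix B: Gaussian extension

We use three facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,(s/\epsilon)^2I)$ to a statistic of sensitivity $s$ is $\epsilon^2/2$-zCDP.
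- Every $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP.
- zCDP parameters add under adaptive composition.

Use this noise in place of (F1). Its norm is at most $(s/\epsilon)(\sqrt d+\sqrt{2h})\le2s(\sqrt d+h)/\epsilon$ with probability at least $1-e^{-h}$. The dimension enters the proofs of Theorems 2 and 4 only through this tail bound. They therefore hold with $d$ replaced by $\sqrt d$ in all parameters.

For privacy, fix the replaced point and one run. Consider the transcript through the end of the segment containing that point, omitting the model trained at that time. The factorization in A.5 bounds its likelihood ratio by $e^{\epsilon/16}$. The omitted model reads the point through at most one Laplace test and one call to Learn. The rest of the run does not read it.

Thus each charge $\epsilon'$ in A.5 becomes a zCDP charge $\epsilon'^2/2$. The original charges sum to at most $\epsilon$, so the new ones sum to at most $\epsilon^2/2$. ∎
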